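# Real-Time Energy Pricing Without Convexity: The Learning Horizon Under Aggregate Load Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—A utility posts individual prices to $K$ consumers for $T$ slots and observes only their total load. Each consumer's response is an arbitrary function of its own price with slope at most $1/K$ in magnitude, and an adaptive adversary may change all responses in every slot. The cost is a known, continuous, nonconstant function of the bounded total load. As $K$ grows, the minimax regret per slot against the best fixed prices is shown to vanish exactly when $T/K^2\to\infty$ if the cost is convex, and exactly when $T/K^3\to\infty$ if it is not. Giving up convexity thus lengthens learning by one factor of $K$, although exponentially many slots can be needed if only the cost is observed. Moreover, a regret bound $\mathrm{poly}(K)\,T^{1-\alpha}$ with $\alpha>0$ holds if and only if the cost is analytic. The worst regret over 1-Lipschitz costs is $\Theta(T/\log T)$ for $K^4\le T\le 2^{K-2}$. The guarantees are information-theoretic, and computational efficiency is not claimed.**

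## I. Introduction

Demand response (DR) programs let a utility shape electricity consumption through prices. The reaction of a household to a price is unknown and changes over time, while metering every household in real time is costly and intrusive. It is therefore natural to ask how well prices can be learned from the total load alone.

Regression methods address this question when responses are linear and follow a fixed statistical model [2], [3], [4]. Kim and Giannakis [1] dispensed with the statistical model. They allowed adversarial elasticities, penalized the squared load deviation, and obtained regret $O(T^{3/4})$ from aggregate feedback. Their aim was a scheme that works for nearly any consumer behavior, but their analysis needs a cost that is convex in the prices. For nonlinear responses they suggested a basis expansion, and left the resulting loss in performance open [1, footnote 1].

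Convex bandits are now much better understood. Following [5] and [6], the minimax regret in dimension $K$ is known to lie between $K^{4/3}\sqrt T$ and $K^{3/2}\sqrt T$ for long horizons, up to logarithms [7], [8]. However, convexity in the prices is generally lost once consumers respond nonlinearly. It is also lost when the cost of serving the load is nonconvex, as with generator start-ups.

The general tools for nonconvex costs scale poorly. Discretizing the prices, as in [9], requires a horizon exponential in $K$. A polynomial cost of degree $D$ can be lifted to a linear one [10], [11], but the lifted dimension grows as $K^D$. For combinatorial bandits with binary rewards and a fixed subset size, Chen, Han and Wang [11] proved that an exponent growing with the degree is unavoidable.

The present work exploits a feature of the setting in [1] that its algorithm does not use: the utility observes the *load*, which reveals more than the cost. The following results are obtained for bounded loads, responses of slope at most $1/K$, and a known continuous cost.

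1. Order $K^3$ slots suffice to reach any fixed regret per slot, for every cost and every bounded price regularizer. The cost and the accuracy affect only the constant.
2. Without a regularizer, order $K^3$ slots are necessary against adaptive adversaries for every nonconvex cost. For every nonconstant convex cost the threshold is $K^2$, even with nonlinear responses.
3. Without a regularizer, regret $\mathrm{poly}(K)\,T^{1-\alpha}$ is attainable precisely for analytic costs. For the worst Lipschitz cost, the regret per slot is of order $1/\log T$ when $K^4\le T\le 2^{K-2}$.

The lower bounds that cover all costs allow slopes of either sign. For particular costs, the $K^3$ and $1/\log T$ bounds also hold with linear, nonincreasing responses.

The main new tool is Lemma 2. Given a model of the consumers, it constructs a price experiment such that any other model passing the experiment predicts nearly the same costs at *all* prices. Its proof borrows maximal-volume selection and cross approximation [12], [13]. It is related in spirit to flat extensions of moment matrices [14] and to recursive moment compression [15]. The passage from experiments to regret follows [16] and [17].

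Sec. II states the problem, and Sec. III develops the testing approach. Sec. IV gives the main theorem and the pricing guarantees. Lower bounds are derived in Sec. V, and Sec. VI concludes.

## II. Problem Formulation

Prices are scaled to lie in $\mathcal P:=[0,1]^K$. In slot $t$, prices $\mathbf p$ produce the total load

$$y^t(\mathbf p)=l^t+\sum_{k=1}^K d_k^t(p_k),\qquad d_k^t(0)=0, \tag{1}$$

measured relative to a target. It is assumed that

$$|d_k^t(v)-d_k^t(v')|\le |v-v'|/K,\qquad |y^t(\mathbf p)|\le 1 \tag{2}$$

for all $v,v'\in[0,1]$ and $\mathbf p\in\mathcal P$. Thus each consumer controls at most a $1/K$ share of the load range, with an elasticity that may depend on the price. Let $\mathcal Y$ be the set of load functions satisfying (1)–(2).

The utility knows a continuous load cost $\phi:[-1,1]\to[0,1]$ and a measurable regularizer $r:\mathcal P\to[0,1]$. The cost in slot $t$ is

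$$c^t(\mathbf p):=\phi(y^t(\mathbf p))+r(\mathbf p). \tag{3}$$

A *policy* specifies the distribution of $\mathbf p^t$ given the past prices and observed loads. The *adversary* chooses $y^t\in\mathcal Y$, possibly at random, knowing the policy and $\mathbf p^1,\dots,\mathbf p^{t-1}$. At the end of the slot, the utility observes only the number $y^t(\mathbf p^t)$. The minimax regret is

$$R(K,T):=\inf_{\text{policy}}\ \sup_{\text{adversary}}\ \mathbb E\left[\sum_{t=1}^T c^t(\mathbf p^t)-\inf_{\mathbf p\in\mathcal P}\sum_{t=1}^T c^t(\mathbf p)\right]. \tag{4}$$

Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

**Remark 1.** After rescaling, the box-constrained model of [1] has linear $d_k^t$, quadratic $\phi$, and a separable regularizer for sparsity and fairness. Any target computed from the past, such as the running mean of earlier loads, can be absorbed into $l^t$. As in [1], the benchmark is evaluated on the realized functions $y^t$. Every basis expansion obeying (2) is covered, however many basis functions it uses.

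## III. Load Testing Approach

### A. From Tests to Regret

A *model* is a finitely supported distribution on $\mathcal Y$. Fix a finite family $\mathcal G$ of continuous functions from $[-1,1]$ to $[0,1]$. For models $P$ and $Q$, define

$$F_P(\mathbf p):=\mathbb E_P\,\phi(y(\mathbf p))+r(\mathbf p),\qquad \Delta(\mathbf p):=\max_{g\in\mathcal G}\big|\mathbb E_P\,g(y(\mathbf p))-\mathbb E_Q\,g(y(\mathbf p))\big|. \tag{5}$$

For a price distribution $q$, let $\|\Delta\|_q:=(\mathbb E_q\Delta^2)^{1/2}$. This measures how well loads observed at prices drawn from $q$ distinguish $Q$ from $P$.

The next lemma is a variant of the upper bound in [17]. A direct proof is given using the duality method of [16].

**Lemma 1:** *Let $\mathcal A\subset\mathcal P$ be finite and $\varepsilon,\Gamma>0$. Suppose that for every model $P$ there is a distribution $q$ on $\mathcal A$ such that*

$$\mathbb E_qF_P-F_Q(\mathbf p)\le\varepsilon+\Gamma\|\Delta\|_q\quad\text{for all models }Q\text{ and all }\mathbf p\in\mathcal A. \tag{6}$$

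*Then some policy satisfies, against every adversary,*

$$\mathbb E\left[\sum_t c^t(\mathbf p^t)-\min_{\mathbf p\in\mathcal A}\sum_t c^t(\mathbf p)\right]\le 2\varepsilon T+2\Gamma\sqrt{T\log|\mathcal A|}. \tag{7}$$

*Proof:* Split $[-1,1]$ into finitely many bins on which each $g\in\mathcal G$ varies by at most $\varepsilon/\Gamma$. Let the utility use prices in $\mathcal A$ and record only the bin $o^t$ of the load. There are then finitely many deterministic policies. By the minimax theorem, it suffices to achieve (7) against a known finite mixture of deterministic adversaries.

Let $\mathcal F^t$ be the prices and bins recorded before slot $t$. Let $P^t$ be the law of $y^t$ given $\mathcal F^t$. Draw $\mathbf p^t$ from the distribution $q^t$ that (6) assigns to $P^t$.

Let $\mathbf p^*\in\mathcal A$ be the hindsight minimizer, and let $Q^t$ be the law of $y^t$ given $(\mathcal F^t,\mathbf p^*)$. The left side of (7) equals

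$$\sum_t\mathbb E\big[\mathbb E_{q^t}F_{P^t}-F_{Q^t}(\mathbf p^*)\big].$$

Consider three laws of a price–bin pair. Let $\mu_0$ and $\mu_1$ be the laws of $(\mathbf p^t,o^t)$ given $\mathcal F^t$ and given $(\mathcal F^t,\mathbf p^*)$, respectively. Then $\mu_0$ is induced by $q^t\otimes P^t$. Let $\mu_2$ be the law induced by $q^t\otimes Q^t$. In terms of mutual information,

$$\mathbb E\,\mathrm{KL}(\mu_1\|\mu_0)=I(\mathbf p^*;\mathbf p^t,o^t\mid\mathcal F^t),$$

$$\mathbb E\,\mathrm{KL}(\mu_1\|\mu_2)\le I(\mathbf p^*,y^t;\mathbf p^t\mid\mathcal F^t)\le I(\mathbf p^*;\mathbf p^t\mid\mathcal F^t,y^1,\dots,y^t).$$

The second line uses data processing and the independence of $\mathbf p^t$ and $(y^1,\dots,y^t)$ given $\mathcal F^t$. By the chain rule, each line sums over $t$ to at most $\log|\mathcal A|$.

The Hellinger distance $H(\mu,\nu):=\|\sqrt\mu-\sqrt\nu\|_2$ dominates total variation, and $H^2\le\mathrm{KL}$. The triangle inequality therefore gives $\sum_t\mathbb E H^2(\mu_0,\mu_2)\le4\log|\mathcal A|$. For the pair $(P^t,Q^t)$, the choice of bins gives $\|\Delta\|_{q^t}\le\varepsilon/\Gamma+H(\mu_0,\mu_2)$. Now (6) and the Cauchy–Schwarz inequality yield (7). ■

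### B. Testing All Prices at Once

Without convexity, the danger is that $Q$ hides a good price vector that no experiment visits. The following lemma limits this possibility.

**Lemma 2:** *Let $s\ge1$, let $m\ge s$ be an integer, and let $N\ge2$ be a power of two. Put $\mathcal V:=\{0,1/N,\dots,1-1/N\}$. Suppose that $\mathcal G$ contains $e^{s(y-1)}$ and $e^{2s(y-1)}$. For every model $P$ there is a distribution $q$ on $\mathcal V^K$ such that, for all models $Q$ and all $\mathbf p\in\mathcal V^K$,*

$$\big|\mathbb E_Pe^{sy(\mathbf p)}-\mathbb E_Qe^{sy(\mathbf p)}\big|\le e^{Cs}\left(\frac1m+KNm^{19}\|\Delta\|_q\right). \tag{8}$$

*Proof:* See Appendix A.

The essential point is that $K$ enters (8) linearly for every $s$. The proof rests on three observations.

- Under $P$, each $e^{sy(\mathbf p)}$ is nearly a linear combination of its values at a few landmark prices.
- Whether the same relations hold under $Q$ can be checked one block of consumers at a time, by testing a mean *squared* error.
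- That square involves the response of one consumer to two prices in the same slot, which cannot be observed. It can, however, be replaced by a larger quadratic form that is observable.

## IV. Real-Time Price Setting

The main result locates the horizon at which learning becomes possible.

**Theorem 1:** *Let $\phi$ be continuous and nonconstant, and let $r=0$. Let $K\to\infty$ with $T=T(K)$.*

*(a) If $\phi$ is convex, then $R(K,T)/T\to0$ if and only if $T/K^2\to\infty$.*

*(b) If $\phi$ is not convex, then $R(K,T)/T\to0$ if and only if $T/K^3\to\infty$.*

The upper bounds are proved in this section, with regularizers included. The proof of the theorem is completed in Sec. V-A.

### A. Convex Load Cost

With linear responses, the $K^2$ scaling is classical [5], [18]. With nonlinear responses, $c^t$ need not be convex. However, a sum of many small responses behaves almost convexly, as is familiar from duality gap estimates [19].

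**Proposition 1:** *Let $\phi$ be convex and twice continuously differentiable, with $|\phi'|,\phi''\le L$ for some $L\ge1$. Let $r(\mathbf p)=K^{-1}\sum_kr_k(p_k)$ with $0\le r_k\le1$. Then, for every integer $N\ge2$,*

$$R(K,T)\le LT\left(\frac6N+\frac1K\right)+2KN\sqrt{T\log N}. \tag{9}$$

*Proof:* Partition $[0,1]$ into $N$ equal intervals. For each $k$, pick in each interval a point where $r_k$ is within $1/N$ of its infimum there. Let $\mathcal A$ be the product of these $N$-point sets. Restricting the benchmark to $\mathcal A$ loses at most $2LT/N$.

Given $P$, let $q$ minimize $\mathbb E_qF_P$ among product distributions on $\mathcal A$ whose marginal probabilities are all at least $N^{-2}$. Fix $\mathbf p\in\mathcal A$ and define

$$\mathcal LF:=\mathbb E_{\mathbf x\sim q}\Big[F(\mathbf x)+\sum_k\big(F(p_k,\mathbf x_{-k})-F(\mathbf x)\big)\Big], \tag{10}$$

where $(p_k,\mathbf x_{-k})$ is $\mathbf x$ with its $k$-th entry replaced by $p_k$.

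First, put $u_k:=d_k(p_k)-d_k(x_k)$, so that $|u_k|\le1/K$. Taylor's theorem and convexity give

$$\sum_k\big[\phi(y(\mathbf x)+u_k)-\phi(y(\mathbf x))\big]\le\phi'(y(\mathbf x))\sum_ku_k+\frac L{2K}\le\phi(y(\mathbf p))-\phi(y(\mathbf x))+\frac L{2K}.$$

Since $\mathcal Lr=r(\mathbf p)$, it follows that $\mathcal LF_Q\le F_Q(\mathbf p)+L/(2K)$.

Second, it is feasible to replace the marginal $q_k$ by the law that picks $p_k$ with probability $1-1/N$ and a uniform point otherwise. Changing one price changes $F_P$ by at most $2L/K$. Optimality of $q$ thus gives $\mathbb E_qF_P(p_k,\mathbf x_{-k})\ge\mathbb E_qF_P-2L/(NK)$. Hence $\mathcal LF_P\ge\mathbb E_qF_P-2L/N$.

Third, $\mathcal LF=\mathbb E_q[wF]$ with $w:=1+\sum_k(\mathbb I\{x_k=p_k\}/q_k(p_k)-1)$. Independence gives $\mathbb E_qw^2\le KN^2$. With $\mathcal G=\{\phi\}$, therefore, $\mathcal L(F_P-F_Q)\le N\sqrt K\|\Delta\|_q$.

Together these prove (6) with $\varepsilon=2L/N+L/(2K)$ and $\Gamma=N\sqrt K$. Lemma 1 gives (9). ■

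### B. Arbitrary Load Cost

**Proposition 2:** *Let $0<\varepsilon\le1/2$. Suppose that a polynomial of degree at most $D$ is within $\varepsilon$ of $\phi$ on $[-1,1]$. Then, for every regularizer $r:\mathcal P\to[0,1]$ and all $K,T$,*

$$R(K,T)\le20\,\varepsilon T+(e^D/\varepsilon)^C\sqrt{K^3T}. \tag{11}$$

*Proof:* The cost is first approximated by a sum of exponentials. Call the polynomial $\Pi$. Since $|\Pi|\le2$ on $[-1,1]$, Bernstein's growth inequality [20] bounds it by $2e^{CD}$ on the complex disc of radius 3. Hence $\Pi(\log w)$ is holomorphic with the same bound on $|w-2|\le1.8$. The interval $[1/e,e]$ lies in $|w-2|\le1.7$.

Truncate the Taylor series about $w=2$ at order $S:=\lceil C(D+\log(1/\varepsilon))\rceil$, and substitute $w=e^y$. This gives

$$\tilde\phi(y)=\sum_{s=0}^S\beta_se^{sy},\qquad\|\phi-\tilde\phi\|_\infty\le2\varepsilon,\qquad\sum_s|\beta_s|\le e^{CS}.$$

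Let $\mathcal G:=\{e^{s(y-1)}:s=1,\dots,2S\}$. Take $m=N$ to be a power of two between $e^{C'S}$ and $2e^{C'S}$, for a sufficiently large absolute constant $C'$. Divide $\mathcal P$ into $N^K$ cubes of side $1/N$. Each $y\in\mathcal Y$ varies by at most $1/N$ on a cube, so $\tilde\phi\circ y$ varies by at most $\varepsilon/4$ there.

Given $P$, let $\bar q$ be the equal mixture of the distributions that Lemma 2 provides for $s=1,\dots,S$. Summing (8) with weights $|\beta_s|$ shows that, on $\mathcal V^K$, the means of $\tilde\phi(y(\mathbf p))$ under $P$ and $Q$ differ by at most $\varepsilon/2+Ke^{CS}\|\Delta\|_{\bar q}$. Consequently,

$$|F_P(\mathbf p)-F_Q(\mathbf p)|\le5\varepsilon+Ke^{CS}\|\Delta\|_{\bar q}\quad\text{for all }\mathbf p\in\mathcal P. \tag{12}$$

Let $\mathcal A$ consist of $\mathcal V^K$ and one point from each cube at which $r$ is within $\varepsilon$ of its infimum on that cube. Then $\log|\mathcal A|\le CKS$, and restricting the benchmark to $\mathcal A$ loses at most $6\varepsilon T$.

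Let $q$ draw from $\bar q$ with probability $\varepsilon$, and otherwise pick a minimizer of $F_P$ on $\mathcal A$. Then $\mathbb E_qF_P\le\min_{\mathcal A}F_P+2\varepsilon$ and $\|\Delta\|_{\bar q}\le\varepsilon^{-1/2}\|\Delta\|_q$. By (12), condition (6) holds with error $7\varepsilon$ and $\Gamma=Ke^{CS}$. Lemma 1 gives (11). ■

**Remark 2.** Observing the load is essential. For $\boldsymbol\sigma\in\{\pm1\}^K$, define

$$\rho(\boldsymbol\sigma,\mathbf p):=\frac1K\sum_k\sigma_k(2p_k-1). \tag{13}$$

Take $r=0$, $\phi(y)=1-\max\{y-1/4,0\}$, and $y^t=\rho(\boldsymbol\sigma,\cdot)/2$ for one uniformly drawn $\boldsymbol\sigma$. The best cost is $3/4$. By Hoeffding's inequality, a fixed $\mathbf p$ costs less than 1 with probability at most $e^{-K/8}$. If $T\le e^{K/8}/2$, a policy that observes only costs therefore sees nothing but the value 1 with probability at least $1/2$. Its expected regret is at least $T/8$.

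**Remark 3.** The policies above come from solving a finite but exponentially large zero-sum game. They show how much data is needed, and are not proposed as efficient algorithms.

## V. Fundamental Limits

Throughout this section, $r=0$.

### A. Number of Consumers

The next proof hides a good price vector, and adjusts the elasticities so that the utility's current experiment is nearly uninformative. An adversary that adapts a hidden subspace to the learner was used for bandit PCA in [21]. Here the adjustment is a projection onto a set defined by a fourth moment.

**Proposition 3:** *Suppose that $j=1$ and $\phi$ is nonconstant, or that $j=2$ and $\phi$ is not convex. There are $\gamma,K_0>0$, depending only on $\phi$, such that*

$$R(K,T)\ge\gamma\min\big\{T,\sqrt{K^{j+1}T}\big\}\quad\text{for all }K\ge K_0\text{ and }T\ge1. \tag{14}$$

*The adversary needs only linear responses, with slopes of either sign.*

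*Proof:* For a smooth probability density $f$ with compact support in $(-1,1)$, put $\bar\phi(u):=\int\phi(l+u)f(l)\,dl$ for small $u$.

If $j=1$, choose $f$ with $\bar\phi'(0)\ne0$, and let $\xi:=-\operatorname{sgn}\bar\phi'(0)$. If $j=2$, choose $f$ with $\bar\phi''(0)<0$, and let $\xi$ be a uniform random sign. Such $f$ exist, since otherwise $\phi'=0$ or $\phi''\ge0$, respectively, in the sense of distributions.

Fix a small $h\in(0,1/2]$, and let $g(\rho):=\bar\phi(0)-\mathbb E\bar\phi(\xi h\rho)$. By Taylor's theorem there are $A,\gamma_0>0$ such that, for $|\rho|\le1$,

$$|g(\rho)|\le A|\rho|,\qquad g(\rho)\ge\gamma_0\ \text{ if }\rho\ge\tfrac12,\qquad\|\mathbb Ef(\cdot-\xi h\rho)-f\|_\infty\le A|\rho|^j. \tag{15}$$

*The adversary.* Draw $\boldsymbol\sigma^*$ uniformly from $\{\pm1\}^K$. In slot $t$, compute from the history the distribution $q^t$ that the policy will use. With $\rho$ as in (13), form

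$$\mathcal C^t:=\big\{\boldsymbol\sigma\in\{\pm1\}^K:\ \mathbb E_{\mathbf p\sim q^t}\,\rho(\boldsymbol\sigma,\mathbf p)^4\le6/K^2\big\}. \tag{16}$$

For each $\mathbf p$, the mean of $\rho^4$ over uniform $\boldsymbol\sigma$ is at most $3/K^2$. Thus $\mathcal C^t$ contains at least half of all sign vectors. Let $\boldsymbol\sigma^t$ be a point of $\mathcal C^t$ nearest to $\boldsymbol\sigma^*$ in Hamming distance.

With probability $\eta\le1/2$, set $y^t(\mathbf p)=l+\xi h\rho(\boldsymbol\sigma^t,\mathbf p)$, using fresh draws of $l\sim f$ and $\xi$. Otherwise, let $y^t$ be a constant drawn uniformly from $[-1,1]$. For small $h$, these functions belong to $\mathcal Y$. The mean cost at $\mathbf p$ is a constant minus $\eta g(\rho(\boldsymbol\sigma^t,\mathbf p))$.

*Information.* In a reference experiment, let all observed loads be drawn independently from the density $\eta f+(1-\eta)/2$. This density is at least $1/4$ on $[-1,1]$. By (15), the divergence of one actual observation from it is at most $8A^2\eta^2\rho^{2j}$, using $\mathrm{KL}\le\chi^2$. By (16) and the chain rule, the two joint laws of $\boldsymbol\sigma^*$ and the history have divergence at most $48A^2\eta^2T/K^j$. Choose

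$$\eta:=\eta_0\min\{1,\sqrt{K^{j+1}/T}\},$$

so that this divergence is at most $48A^2\eta_0^2K$.

Let $E^t$ be the event that $\boldsymbol\sigma^*$ is farther than $K/4$ from $\mathcal C^t$. In the reference experiment, $\boldsymbol\sigma^*$ is independent of $\mathcal C^t$. Concentration on the discrete cube [22] then bounds the probability of $E^t$ by $2e^{-K/16}$. Data processing applied to this event gives, in the actual experiment and for large $K$,

$$\Pr(E^t)\le\frac{48A^2\eta_0^2K+\log2}{K/16-\log2}.$$

For small $\eta_0$ and large $K_0$, this is at most $\gamma_0/(2A+2\gamma_0)$.

*Regret.* Put $\mathbf p^*:=(\mathbf 1+\boldsymbol\sigma^*)/2$. Outside $E^t$, one has $\rho(\boldsymbol\sigma^t,\mathbf p^*)\ge1/2$. Hence $\mathbb Eg(\rho(\boldsymbol\sigma^t,\mathbf p^*))\ge\gamma_0/2$. In contrast, (15)–(16) give $\mathbb Eg(\rho(\boldsymbol\sigma^t,\mathbf p^t))\le2A/\sqrt K\le\gamma_0/4$ for large $K_0$. The expected regret is at least $\eta\gamma_0T/4$. ■

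*Proof of Theorem 1:* Proposition 3 gives necessity in both parts.

If $T/K^3\to\infty$, the Weierstrass theorem and (11) give $\limsup R/T\le20\varepsilon$ for every small $\varepsilon>0$. This proves (b).

For (a), the Bernstein polynomials of a convex $\phi$ are convex, take values in $[0,1]$, and converge uniformly to $\phi$. The feedback does not depend on the cost, so changing $\phi$ uniformly by $\varepsilon$ changes $R$ by at most $2\varepsilon T$. If $T/K^2\to\infty$, applying (9) to such a polynomial gives $\limsup R/T\le2\varepsilon+6L/N$. Let $N\to\infty$ and then $\varepsilon\to0$. ■

**Remark 4.** The $K^3$ barrier persists for linear responses that never increase with price. Take $\phi(y)=\cos^2(2\pi y)$, $h=1/16$, and an even $f$ supported in $[-h,h]$. Make two changes to the adversary.

- Draw the constant loads from the density $(1-\eta f)/(1-\eta)$ on $[-1/2,1/2]$, where $\eta_0\le1/\max f$. The reference density is then uniform on that interval.
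- Subtract the known quantity $w(\mathbf p):=h\rho(\mathbf 1,\mathbf p)$ from every load. All slopes then become nonpositive.

The information bound is unchanged. The mean cost is $1/2-\eta\cos(4\pi w(\mathbf p))\,g(\rho)$, and the cosine lies in $[1/2,1]$. The rest of the proof therefore applies with $\gamma_0$ halved.

### B. Speed of Convergence

Convexity determines when learning starts. The next two results show that smoothness determines how fast it can be guaranteed to proceed.

**Proposition 4:** *If $\phi$ is 1-Lipschitz and $T\ge2K^3$, then $R(K,T)\le CT/\log(T/K^3)$. If $T\le2^{K-2}$, some 1-Lipschitz cost, depending on $T$, has*

$$R(K,T)\ge\frac{T}{64\pi\lceil\log_2(4T)\rceil}, \tag{17}$$

*even for i.i.d. load functions with linear, nonincreasing responses. In particular, the worst regret over 1-Lipschitz costs is $\Theta(T/\log T)$ for $K^4\le T\le2^{K-2}$.*

*Proof:* Jackson's theorem [20] allows $D\le C/\varepsilon$ in (11). Take $\varepsilon=C'/\log(T/K^3)$ with $C'$ a large absolute constant. If this exceeds $1/2$, the trivial bound $R\le T$ suffices. For (17), see Appendix B. ■

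**Proposition 5:** *For continuous $\phi$, the following are equivalent.*

*(a) There are $A,b,\alpha>0$ such that $R(K,T)\le AK^bT^{1-\alpha}$ for all $K,T$.*

*(b) The cost $\phi$ extends holomorphically to a neighborhood of $[-1,1]$.*

*When they hold, $R(K,T)\le AT(K^3/T)^\alpha$ for some $A,\alpha>0$ depending only on $\phi$.*

*Proof:* Bernstein's theorem [20] states that a function extends holomorphically around a compact interval exactly when its best polynomial approximation errors there decay geometrically. Under (b), one may thus take $D=O(\log(1/\varepsilon))$ in (11). Choosing $\varepsilon$ as a small power of $K^3/T$ gives the last claim, and hence (a). For the converse, see Appendix C. ■

For example, the squared deviation used in [1] satisfies (a) for all responses obeying (2). The absolute deviation $|y|$ and the excess load $\max\{y,0\}$ do not, although both are convex.

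## VI. Conclusion

The number of slots needed to learn prices from aggregate load was determined for every continuous load cost, under adaptive adversarial responses of bounded slope. It is of order $K^2$ for nonconstant convex costs and of order $K^3$ for nonconvex costs. Polynomial regret rates were shown to be available exactly for analytic costs. Three questions remain open: efficient implementation, the best exponent $\alpha$ for a given analytic cost, and the exact threshold for nonconvex costs against oblivious adversaries.

## Appendix

### A. Proof of Lemma 2

Put $a:=s/K$ and $\tau:=ae^a$. For any constant $B\ge0$, one has $1+B\tau\le e^{(B+1)a}$. A product of $K$ such factors is therefore at most $e^{(B+1)s}$.

*Step 1: Coordinates for Lipschitz functions.* Each nonzero $w\in\mathcal V$ is an odd multiple of $2^{-i}$ for a unique level $i\ge1$. Level $i$ has $2^{i-1}$ points. Define a vector $\boldsymbol\psi(v)$ and a diagonal matrix $\boldsymbol\Lambda$, both indexed by these $w$, through

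$$\psi_w(v):=2^{-i/12}\,\mathbb I\{w\le v<w+2^{-i}\},\qquad\Lambda_{ww}:=5\cdot2^{-2i/3}.$$

Let $\kappa(v,v'):=\boldsymbol\psi(v)^{\mathsf T}\boldsymbol\Lambda\boldsymbol\psi(v')$. At most one entry of $\boldsymbol\psi(v)$ per level is nonzero. Summing geometric series gives

$$\|\boldsymbol\psi(v)\|_2^2\le9,\qquad\|\boldsymbol\Lambda\|_F\le7,\qquad0\le\kappa\le7.$$

Let $u$ be $\tau$-Lipschitz with $u(0)=0$, and set $\hat u_w:=2^{i/12}[u(w)-u(w-2^{-i})]$. Telescoping along the binary digits of $v\in\mathcal V$ gives $u(v)=\hat{\mathbf u}^{\mathsf T}\boldsymbol\psi(v)$. Moreover,

$$\hat{\mathbf u}^{\mathsf T}\boldsymbol\Lambda^{-1}\hat{\mathbf u}\le\frac{\tau^2}{10}\sum_{i\ge1}2^{-i/6}\le\tau^2,\qquad\text{so}\qquad\hat{\mathbf u}\hat{\mathbf u}^{\mathsf T}\preceq\tau^2\boldsymbol\Lambda. \tag{18}$$

*Step 2: An observable quadratic form.* For $y\in\mathcal Y$ and consumer $k$, let $z(v):=e^{sd_k(v)}$. Define

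$$M_k(v,v'):=\tfrac12z(v)^2+\tfrac12z(v')^2+\tau^2\big(1+2\kappa(v,v')\big). \tag{19}$$

Both $u:=z-1$ and $g:=u^2/(2\tau)$ vanish at zero and are $\tau$-Lipschitz. With primes denoting evaluation at $v'$, direct expansion shows that

$$M_k(v,v')=zz'+(\tau+g)(\tau+g')+(\tau^2\kappa-uu')+(\tau^2\kappa-gg'). \tag{20}$$

By (18), all four terms are positive semidefinite kernels. In particular, $M_k$ dominates the kernel $zz'$.

Put $\boldsymbol\Psi(v):=(1,\sqrt\tau\boldsymbol\psi(v))$. Then (20) reads $M_k(v,v')=\boldsymbol\Psi(v)^{\mathsf T}\mathbf S_k\boldsymbol\Psi(v')$. Here $\mathbf S_k\succeq0$ is the sum of the outer squares of $(1,\hat{\mathbf u}/\sqrt\tau)$ and $(\tau,\hat{\mathbf g}/\sqrt\tau)$, plus a lower diagonal block between $\mathbf 0$ and $2\tau\boldsymbol\Lambda$. Hence

$$\|\boldsymbol\Psi(v)\|_2^2\le1+9\tau,\qquad\|\mathbf S_k\|_F\le1+28\tau+\tau^2\le e^{Ca}. \tag{21}$$

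The map $\boldsymbol\Psi$ does not depend on $y$.

For a set $J$ of consumers and a signed measure $\nu$ on $\mathcal V^J$, define the seminorms

$$|\nu|_y^2:=\sum_{\mathbf b,\mathbf b'}\nu(\mathbf b)\nu(\mathbf b')\prod_{k\in J}M_k(b_k,b_k'),\qquad|\nu|_P^2:=\mathbb E_P\big[e^{2sl}|\nu|_y^2\big],$$

where $l=y(\mathbf 0)\in[-1,1]$. For disjoint consumer sets, $|\nu\otimes\nu'|_y=|\nu|_y|\nu'|_y$. Domination of positive semidefinite kernels is preserved by tensor products. Thus, when $J$ contains all consumers,

$$\Big|\sum_{\mathbf b}\nu(\mathbf b)\,\mathbb E_Pe^{sy(\mathbf b)}\Big|\le|\nu|_P. \tag{22}$$

The kernel of $|\cdot|_P^2$ is $G_P(\mathbf b,\mathbf b'):=\mathbb E_P[e^{2sl}\prod_{k\in J}M_k(b_k,b_k')]$. It can be measured with a single random price vector $\mathbf x$, called the *crossover* of $\mathbf b$ and $\mathbf b'$. Independently for $k\in J$, let $x_k$ equal $b_k$, $b_k'$, or $0$, with probabilities proportional to $1/2$, $1/2$, and $\tau^2(1+2\kappa(b_k,b_k'))$. Set $x_k=0$ outside $J$. Since $z(0)=1$, (19) gives

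$$G_P(\mathbf b,\mathbf b')=Z\cdot\mathbb E_{\mathbf x}\mathbb E_Pe^{2sy(\mathbf x)},\qquad Z\le(1+15\tau^2)^K\le e^{Cs}. \tag{23}$$

Neither $Z$ nor the law of $\mathbf x$ depends on the model. All statements of this step hold for $Q$ as well.

*Step 3: Linearization within blocks.* Partition the consumers into $m'\le m$ nonempty blocks $J_1,\dots,J_{m'}$, each of size at most $\lceil K/m\rceil$. Let $U$ be uniform on $\mathcal V$, and let $\delta$ denote a point mass.

For one consumer, (19) gives $|\delta_v|_y\le e^{Ca}$ and

$$|\delta_v-\delta_{v'}|_y^2=2\tau^2\big[\kappa(v,v)+\kappa(v',v')-2\kappa(v,v')\big]\le28\tau^2.$$

Consequently, $|U|_y\le e^{Ca}$ and $|\delta_v-U|_y\le6\tau$.

For a block $J$ and $\mathbf v\in\mathcal V^J$, expand $\delta_{\mathbf v}=\bigotimes_{k\in J}[U+(\delta_{v_k}-U)]$. Let $\lambda_{\mathbf v}$ be the sum of the terms with at most one factor $\delta_{v_k}-U$. Then

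$$|\lambda_{\mathbf v}|_y\le e^{Ca|J|},\qquad|\delta_{\mathbf v}-\lambda_{\mathbf v}|_y\le C(s/m)^2. \tag{24}$$

The first bound is the triangle inequality. For the second, if $K\le m$, the blocks are singletons and the difference is zero. Otherwise, $a\le1$ and $a|J|\le2s/m\le2$. The omitted terms then contribute at most $e^{Ca|J|}\sum_{i\ge2}(6\tau|J|)^i/i!\le C(s/m)^2$.

The density of $\lambda_{\mathbf v}$ with respect to $U^{\otimes J}$ is $1+\sum_{k\in J}(N\mathbb I\{x_k=v_k\}-1)$. Its mean square is

$$1+|J|(N-1)\le KN. \tag{25}$$

*Step 4: Landmarks.* A *$j$-prefix* is an assignment of prices in $\mathcal V$ to $J_1\cup\dots\cup J_j$. Put $n:=m^8$. The claim is that there is a nonempty set $\mathcal B_j$ of at most $n$ prefixes, chosen from $P$ alone, with the following property. For every $j$-prefix $\mathbf b$, some signed measure $\mu$ on $\mathcal B_j$ has all weights in $[-1,1]$ and satisfies

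$$|\delta_{\mathbf b}-\mu|_P\le e^{Cs}m^{-2}. \tag{26}$$

To see this, write the Gram matrix of any $n$ prefixes under $G_P$ as $\mathbf X^{\mathsf T}\mathbf S\mathbf X$. The columns of $\mathbf X$ are $\bigotimes_k\boldsymbol\Psi(b_k)$, and $\mathbf S:=\mathbb E_P[e^{2sl}\bigotimes_k\mathbf S_k]$. By (21), the column norms and $\|\mathbf S\|_F$ are at most $e^{Cs}$.

The determinant is either zero or at most $\det(\mathbf X^{\mathsf T}\mathbf X)$ times the product of the $n$ largest eigenvalues of $\mathbf S$. That product is at most $(\|\mathbf S\|_F/\sqrt n)^n$ by the arithmetic–geometric mean inequality. With Hadamard's inequality, the determinant is therefore less than $\beta^{2n}$, where $\beta:=e^{Cs}n^{-1/4}$ for a suitable $C$.

Among sets $\mathcal B$ of at most $n$ prefixes, maximize $\beta^{-2|\mathcal B|}\det\mathrm{Gram}(\mathcal B)$, giving the empty set the value 1. A maximizer $\mathcal B_j$ has fewer than $n$ elements and a positive determinant. Let $\mu$ be the orthogonal projection of $\delta_{\mathbf b}$ onto its span.

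If $\mathbf b\in\mathcal B_j$, the claim is immediate. Otherwise, adding $\mathbf b$ multiplies the determinant by $|\delta_{\mathbf b}-\mu|_P^2$, so this distance is at most $\beta$. Exchanging a landmark $\mathbf b'$ for $\mathbf b$ multiplies the determinant by at least $\mu(\mathbf b')^2$, so $|\mu(\mathbf b')|\le1$. If $\mathcal B_j$ is empty, add an arbitrary prefix and give it weight zero. This proves the claim.

*Step 5: The experiment.* Let $\mathcal B_0$ contain only the empty prefix. For $1\le j\le m'$, define

$$\pi_j:=\tfrac12\,\mathrm{Unif}(\mathcal B_{j-1})\otimes U^{\otimes J_j}+\tfrac12\,\mathrm{Unif}(\mathcal B_j).$$

Let $q_j$ be the law of the crossover of two independent draws from $\pi_j$. Let $q_0$ be uniform on $\mathcal B_{m'}$. Take $q$ to be the equal mixture of $q_0,\dots,q_{m'}$. It depends on neither $Q$ nor $\mathbf p$, and

$$\sum_{j=0}^{m'}\|\Delta\|_{q_j}\le2m\|\Delta\|_q. \tag{27}$$

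*Step 6: Transfer from $P$ to $Q$.* Fix $\mathbf p\in\mathcal V^K$. Let $\mathbf b_j$ be its $j$-prefix and $\mathbf v_j$ its $j$-th block. Let $\mu_j$ approximate $\delta_{\mathbf b_j}$ as in (26), with $\mu_0:=\delta_{\mathbf b_0}$. Define

$$\nu_j:=\delta_{\mathbf b_j}-\mu_j,\qquad\zeta_j:=\mu_{j-1}\otimes\lambda_{\mathbf v_j}-\mu_j.$$

Then $\nu_0=0$ and

$$\nu_j=\nu_{j-1}\otimes\lambda_{\mathbf v_j}+\delta_{\mathbf b_{j-1}}\otimes(\delta_{\mathbf v_j}-\lambda_{\mathbf v_j})+\zeta_j. \tag{28}$$

By (24), the middle term has seminorm at most $e^{Cs}m^{-2}$ under any model. Solving (28) for $\zeta_j$ and using (24) and (26) gives $|\zeta_j|_P\le e^{Cs}m^{-2}$.

Each $\mu_j$ has density at most $n$ in magnitude with respect to $\mathrm{Unif}(\mathcal B_j)$. Together with (25), this gives $\sum_{\mathbf b}\zeta_j(\mathbf b)^2/\pi_j(\mathbf b)\le8n^2KN$. The Cauchy–Schwarz inequality, (23), and Jensen's inequality now yield

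$$\Big||\zeta_j|_Q^2-|\zeta_j|_P^2\Big|\le8n^2KN\,\|G_Q-G_P\|_{\pi_j\otimes\pi_j}\le e^{Cs}m^{16}KN\|\Delta\|_{q_j}.$$

Since $\sqrt x\le m^{-2}+m^2x$ for $x\ge0$, it follows that

$$|\zeta_j|_Q\le e^{Cs}\big(m^{-2}+m^{18}KN\|\Delta\|_{q_j}\big). \tag{29}$$

Next apply (28) under $Q$ to obtain

$$|\nu_j|_Q\le e^{Ca|J_j|}|\nu_{j-1}|_Q+e^{Cs}m^{-2}+|\zeta_j|_Q.$$

Because $\sum_ja|J_j|=s$, iterating and using (29) gives

$$|\nu_{m'}|_Q\le e^{Cs}\Big(\frac1m+m^{18}KN\sum_{j=1}^{m'}\|\Delta\|_{q_j}\Big). \tag{30}$$

Finally, write $\delta_{\mathbf p}=\nu_{m'}+\mu_{m'}$ and apply (22) under both models:

$$\big|\mathbb E_Pe^{sy(\mathbf p)}-\mathbb E_Qe^{sy(\mathbf p)}\big|\le|\nu_{m'}|_P+|\nu_{m'}|_Q+ne^s\|\Delta\|_{q_0}.$$

Substituting (26), (30) and (27) proves (8). ■

### B. Lower Bound in Proposition 4

The construction hides a periodic modulation along a secret direction, an idea also used in [23].

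Put $n:=\lceil\log_2(4T)\rceil\le K$ and $\omega:=16\pi n$. Take the cost $\phi(y):=(1+\cos\omega y)/\omega$. Form $n$ groups of $\lfloor K/n\rfloor$ consumers, and let $\mathbf x\in[0,1]^n$ list their mean prices. Use loads

$$y=l-\boldsymbol\theta^{\mathsf T}\mathbf x,\qquad l\in[-\tfrac12,\tfrac12],\quad\boldsymbol\theta\in[0,\tfrac1{2n}]^n.$$

These satisfy (2). Under the reference law, $(l,\boldsymbol\theta)$ is uniform. The adversary draws $\mathbf x^*$ uniformly from $[0,1]^n$ once. In each slot it independently draws $(l,\boldsymbol\theta)$ with density $1-\cos(\omega(l-\boldsymbol\theta^{\mathsf T}\mathbf x^*))$ relative to the reference law.

Let $\chi$ be the characteristic function of the uniform law on $[0,1/(2n)]$. Integrating over $l$ shows that the mean cost at $\mathbf x$ is

$$\frac1\omega-\frac1{2\omega}\operatorname{Re}B(\mathbf x),\qquad B(\mathbf x):=\prod_{i=1}^n\chi(\omega x_i^*-\omega x_i).$$

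Here $|B|\le1$ and $B(\mathbf x^*)=1$. Plancherel's theorem gives $\int|\chi|^2=4\pi n=\omega/4$. Hence, for every real $u$ and every $\mathbf x$,

$$\mathbb E_{\mathbf x^*}\prod_i|\chi(\omega x_i^*-ux_i)|^2\le4^{-n}. \tag{31}$$

At a fixed $\mathbf x$, the difference between the reference and actual load densities is the real part of a function with Fourier transform

$$u\mapsto\mathbb E\big[e^{\mathrm i(u-\omega)l}\big]\prod_i\chi(\omega x_i^*-ux_i),$$

where $l$ is uniform. By (31) and Plancherel's theorem, its squared $L^2$ norm has mean at most $4^{-n}$ over $\mathbf x^*$. It is supported in $[-1,1]$, so the mean total variation distance is at most $2^{-n}$.

In the reference experiment, prices are independent of $\mathbf x^*$. Coupling slot by slot shows that the two joint laws of $\mathbf x^*$ and the history are within $T2^{-n}\le1/4$ in total variation. By (31), the reference mean of $|B(\mathbf x^t)|$ is at most $2^{-n}\le1/4$. Its actual mean is therefore at most $1/2$. The expected regret per slot is at least $1/(4\omega)$, which proves (17). ■

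### C. Necessity in Proposition 5

As in [11], the adversary uses a dependence that is invisible unless every coordinate is chosen correctly. Here it is built from Lipschitz responses, and its effect is computed exactly.

Assume (a), with $\alpha\le1$ without loss of generality. Fix an even $N$ with $N^\alpha\ge8$.

Take independent uniform bits $(\beta_i)_{i\in\mathbb Z}$. Let $V$ equal $\beta_i$ on $[2i,2i+1]$ and be linear between these intervals. Put $W(v):=V(8Nv+\zeta)$, where $\zeta$ is independent and uniform on $[0,2]$. This process has three properties.

- It takes values in $[0,1]$ and is $8N$-Lipschitz.
- The law of $W(v)$ does not depend on $v$, and it has mass $3/8$ at each of 0 and 1.
- Given $\zeta$, the values $W(v)$ and $W(v')$ are determined by disjoint pairs of bits when $|v-v'|\ge1/(2N)$.

Fix an interval $I\subset[-1,1]$ of length $1/(8N)$, and let $[y_0,y_0+Ku]\subset I$ with $u>0$. For independent copies $W_k$, the load $y(\mathbf p):=y_0+u\sum_kW_k(p_k)$ belongs to $\mathcal Y$. Under this reference law, the mean cost is the same at all prices.

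Divide $\mathcal P$ into $N^K$ cubes of side $1/N$. For a cube with center $\mathbf p^*$, tilt the reference law by the density

$$1\pm\prod_k\big(\mathbb I\{W_k(p_k^*)=1\}-\mathbb I\{W_k(p_k^*)=0\}\big).$$

If $\mathbf p$ lies outside the open cube, then $|p_k-p_k^*|\ge1/(2N)$ for some $k$. Flipping the two bits that determine $W_k(p_k^*)$ negates the product and leaves $y(\mathbf p)$ unchanged. The tilt thus has total mass one and does not change the law of $y(\mathbf p)$.

At $\mathbf p^*$, a suitable choice of sign lowers the mean cost by

$$\gamma:=(3/8)^K\,|\nabla_u^K\phi(y_0)|,\qquad\nabla_u^K\phi(y_0):=\sum_{i=0}^K(-1)^{K-i}\binom Ki\phi(y_0+iu).$$

Let the adversary pick the cube uniformly and draw the load functions independently from its tilted law. Take $T=N^K/2$. The probability that the policy never enters the chosen open cube is the same as under the reference law, where it is at least $1/2$. Hence $R(K,T)\ge\gamma T/2$. Comparing with (a) gives

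$$|\nabla_u^K\phi(y_0)|\le2AK^b(8/3)^K(N^K/2)^{-\alpha}\le4AK^b3^{-K}. \tag{32}$$

Whitney's theorem with Sendov's constant [24] states that some polynomial of degree less than $K$ approximates $\phi$ on $I$ to within $6\sup|\nabla_u^K\phi(y_0)|$. The supremum is over $[y_0,y_0+Ku]\subset I$. By (32), these errors decay geometrically in $K$. Bernstein's theorem then extends $\phi$ holomorphically around $I$. Since $I$ was an arbitrary subinterval of length $1/(8N)$, (b) follows. ■
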